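# Minimizing AoI in Mobile Edge Computing Without Preemption: A Constant-Factor Cascade Policy for Additive Computing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average *Age of Information* (AoI) of $N$ users who offload tasks to $M$ heterogeneous edge servers when no task may be interrupted, moved or dropped. In the model of Yang, Liu, Chen, Zhang and Zhang, a task of user $n$ on server $m$ lasts $\tau_n$ slots plus a geometric time with parameter $p_m$. The existing guarantee for this model is asymptotic and assumes a global attractor. We give a polynomial-time algorithm whose policy is within an absolute constant factor of the best adaptive non-preemptive policy in every finite system. It handles arbitrary weights and per-user AoI targets. It also covers all computing times with additive means $\tau_n+\sigma_m$ that are new better than used in expectation. The algorithm solves a linear program that accounts for blocking at every time scale. It then builds a *cascade* in which each server watches one neighbor and no age is observed. The constant we prove, $10^6$, is large and not optimized. In contrast, if completion probabilities may depend on the user–server pair, approximating the optimal AoI within $M^{1-\varepsilon}$ is NP-hard.

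**Index Terms:** mobile edge computing, age of information, non-preemptive scheduling, approximation algorithms.

## I. Introduction

### A. Motivation

In *Mobile Edge Computing* (MEC), a status update becomes useful only after an edge server has processed it. Tasks can differ greatly in length, and many must run to completion once started.

Yang *et al.* [1] ask how to minimize AoI in such a system. They relax the server constraints to time averages and derive a nested index policy from the relaxation. Their optimality statement concerns the limit in which every user and server is replicated $r\to\infty$ times, and it assumes that the fluid dynamics has a global attractor.

A given system has a fixed set of servers, and there the relaxation misses the main cost of non-preemption. While long tasks hold all the servers, every user ages, however short its own tasks are. In Section VI, a system with two servers, three users and a length parameter $L$ has relaxed value $O(1)$ but optimal value $\Theta(L^{1/4})$. No policy can therefore have a uniform guarantee against that relaxation.

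**Question 1.** *Is there a tractable bound that determines the optimal non-preemptive AoI of every finite system up to a constant factor?*

Blocking also couples the servers. In the same example, every policy that ties each user to one server costs $\Omega(L^{1/2})$. A good policy redirects users when their server is blocked, and the redirected tasks then block other users. This chain can run through all $M$ servers, so a constant loss per server would give a guarantee exponential in $M$.

**Question 2.** *Can we efficiently compute a policy whose approximation ratio is independent of the numbers of users and servers and of their parameters?*

### B. Solution Approach

We answer both questions positively for the computing times of [1], and more generally under Assumption 1 below.

- *Multi-scale relaxation.* We rank the tasks of an arbitrary policy so that nested tasks have ordered ranks. This gives linear inequalities that charge for blocking at every time scale (Proposition 1).
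- *Cascade policy.* Each user has a home server. It becomes eligible for a server further down a fixed list when the preceding server holds a sufficiently long task. Thinning these overflow streams makes blocking probabilities decay geometrically, so losses do not accumulate (Lemma 3).
- *Finite-system guarantee.* The policy approximates the optimal weighted AoI within an absolute constant. The same holds, user by user, for any achievable vector of AoI targets (Theorem 1). No indexability, attractor or scaling assumption is used.
- *Limit of the result.* With pair-dependent probabilities $p_{nm}$, no comparable approximation of the optimal AoI is possible unless P = NP (Theorem 2).

## II. Related Work

### A. Age of Information

Kadota *et al.* [2] show that stationary randomized scheduling is within a factor of two of optimal for single-slot updates on one unreliable channel. Our servers use randomized selection of the same kind. Saurav and Vaze [3] prove competitive ratios for randomized scheduling on one shared channel. Mukherjee, Kuri and Singh [4] treat non-preemptive updates of unequal lengths on one channel with a Lagrange index heuristic.

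With deterministic lengths, AoI minimization is closely related to data broadcast. For unit lengths, constant-factor algorithms [5] and an approximation scheme [6] are known. The closest predecessor of our result is due to Kenyon and Schabanel [7]. They obtain a constant factor for unequal lengths on one channel by strengthening the classical rate-based lower bound.

We are not aware of an earlier ratio independent of the lengths and weights for several non-preemptive servers, even identical deterministic ones.

### B. Restless Multi-Arm Bandits

Whittle's relaxation [8] leads to asymptotically optimal policies under attractor conditions [9], [10]. The partial index [11] and the nested index [1] carry this approach to heterogeneous channels and servers.

Recent work removes the attractor condition and bounds the gap for finite-state weakly coupled systems [12], [13]. Those bounds depend on the parameters of the arms and vanish as the system grows. They are measured against the time-average relaxation, so they cannot give a uniform ratio for our problem.

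Guha, Munagala and Shi [14] give constant-factor algorithms for other families of restless bandits. They also show that Whittle's policy can be arbitrarily poor for non-preemptive machine replenishment.

### C. Server Selection

Age-dependent server selection for a single source is studied in [15]. Passing traffic along an ordered list of servers is a classical idea in teletraffic theory, and separating tasks by size is standard in task assignment [16]. We combine these ideas, with user-specific thresholds taken from the new relaxation. Home servers are chosen by the rounding theorem of [17], [18].

## III. System Model

### A. System Overview

Time is slotted, $t=0,1,\dots$, and tasks are generated at will. A task of user $n$ started on server $m$ in slot $t$ occupies both the user and the server in slots $t,\dots,t+S-1$. Its result is delivered at time $t+S$. The duration $S$ is an independent copy of a positive integer random variable $S_{nm}$.

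Each user and each server holds at most one task at a time. As in the non-preemptive system model of [1], every task runs to completion on its server. The decision process in [1] later adds an action that abandons a task; we do not allow this action.

**Assumption 1.**

1. *Additive means.* $s_{nm}:=\mathbb E S_{nm}=\tau_n+\sigma_m$, where $\tau_n\ge0$ and the servers are numbered so that $1\le\sigma_1\le\dots\le\sigma_M$.
2. *New better than used in expectation (NBUE).* $\mathbb E[S_{nm}-u\mid S_{nm}>u]\le s_{nm}$ for every integer $u\ge0$ with $\mathbb P(S_{nm}>u)>0$.

The shifted geometric law of [1] satisfies Assumption 1 with $\sigma_m=1/p_m$. So do arbitrary deterministic lengths on identical servers.

### B. Problem Formulation

The system starts empty. The age $\Delta_n(t)$ is $t$ minus the start slot of the latest task of user $n$ delivered by time $t$. It equals $t$ before the first delivery.

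A policy may randomize, leave servers idle and use the whole history. It does not know durations in advance. For weights $w_n>0$, define

$$
\bar\Delta_n(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Delta_n(t),\qquad
J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_n w_n\mathbb E\Delta_n(t),
$$

and let $J^*=\inf_\pi J(\pi)$. The objective of [1] has $w_n=1/N$.

We use two pathwise facts. Let $t_1<t_2<\cdots$ be the start slots of user $n$ and $S_1,S_2,\dots$ the corresponding durations. Put $t_0=0$ and $\ell(t)=\max\{t_i:t_i\le t\}$. Then

$$
\Delta_n(t)=t-\ell(t)+\sum_{i\ge1}(t_i-t_{i-1})\mathbf 1\{t_i\le t<t_i+S_i\}.\tag{1}
$$

The start slots cut $[0,T]$ into intervals, called *gaps*. At distance $u\ge1$ into a gap the age is at least $u$. Writing $Y$ for the length of a gap, we get

$$
\sum_{t=1}^T\Delta_n(t)\ge\frac12\sum_{\text{gaps}}Y^2.\tag{2}
$$

## IV. Analysis Framework for AoI Optimization

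### A. Time Scales

Let $a_n$ be the largest power of two not exceeding $\max\{1,\tau_n/4\}$. Define $c_m$ from $\sigma_m$ in the same way, and set

$$d_{nm}=\max\{a_n,c_m\}.$$

Both $c_m$ and $d_{nm}$ are nondecreasing in $m$.

**Lemma 1.** *We have $s_{nm}\le16d_{nm}$ and $\mathbb P(S_{nm}\ge2d_{nm}-1)\ge1/2$.*

*Proof.* The first claim follows from $\tau_n<8a_n$ and $\sigma_m<8c_m$. For the second, NBUE gives the classical bound $s\le u+s\,\mathbb P(S>u)$. Take $u=2d-2$. Either $d=1$ or $d\le s/4$, so $u\le s/2$. ∎

Fix a power of two $H\ge\max\{2,\max_{n,m}d_{nm}\}$. The set of *scales* is $\mathcal X=\{1,2,4,\dots,H\}$.

### B. Multi-Scale Relaxation

The variables are $\lambda_{nm}\ge0$ and $g_n(x)\ge0$ for $x\in\mathcal X$. Informally, $\lambda_{nm}$ is the rate at which user $n$ uses position $m$. The variable $g_n(x)$ is the fraction of time windows of length $x$ in which that user is not refreshed. Write

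$$
\Lambda_{nm}=\sum_{i\le m}\lambda_{ni},\qquad
B_m(x)=\sum_{k:\,a_k>x}a_k\Lambda_{km},\qquad
G_n=\sum_{x\in\mathcal X}x\,g_n(x),
$$

with $\Lambda_{n0}=B_0(x)=0$. The function $B_m$ is nonincreasing, and $B_m(H)=0$.

**Definition 1 (Multi-scale relaxation).** A pair $(\lambda,g)$ is *feasible* if, for all $n$, $m$ and $x\in\mathcal X$,

$$\sum_k d_{km}\lambda_{km}\le1,\tag{3a}$$

$$g_n(x)+2x\sum_{i:\,d_{ni}\le x}\lambda_{ni}\ge1,\tag{3b}$$

$$g_n(x)+2x\,\Lambda_{n,m-1}\ge B_m(x)-B_{m-1}(x),\tag{3c}$$

$$g_n(1)=1,\qquad g_n(H)\le\tfrac12.\tag{3d}$$

Constraints (3a) and (3b) play the role of the usual relaxation. Constraint (3c) accounts for blocking. Its right side measures the time during which position $m$ holds a task longer than $x$. During that time, user $n$ must either use a lower position or go unrefreshed.

Positions are not the physical servers chosen by a policy. They are ranks assigned afterwards, with longer tasks taking higher ranks. Additivity is what makes this relabeling possible.

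**Proposition 1 (Lower bound).** *Under Assumption 1, let $\pi$ be a policy with $\bar\Delta_n(\pi)\le H/34$ for all $n$. Then some feasible pair satisfies*

$$G_n\le17\,\bar\Delta_n(\pi)\ \text{ for all }n,\qquad \sum_n w_nG_n\le17\,J(\pi).$$

The proof is in Appendix A.

## V. Cascade Policy

Throughout Sections V-A and V-B, fix a feasible pair $(\lambda,g)$.

### A. Home Servers and Thresholds

Let $x_n$ be the least scale with $g_n(x_n)\le1/2$. By (3d), it exists and is at least $2$. Since $g_n(x_n/2)>1/2$,

$$x_n\le4G_n.\tag{4}$$

**Lemma 2 (Home servers).** *One can compute in polynomial time a server $b_n$ for each user such that*

$$
d_{n,b_n}\le x_n,\qquad \Lambda_{n,b_n}\ge\frac1{8x_n},\qquad
\sum_{k:\,b_k=m}\frac{d_{km}}{x_k}\le9\ \text{ for all }m.\tag{5}
$$

The proof is in Appendix B.

User $n$ will use only servers $1,\dots,b_n$. Set $x_{n,b_n}=x_n$. For $m=b_n-1,\dots,1$, let the *threshold* $x_{nm}$ be the least scale $x\ge x_{n,m+1}$ that passes at least one of the tests

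$$B_{m+1}(x)\le8x\,\Lambda_{nm},\tag{6a}$$

$$B_{m+1}(x)\le2B_m(x).\tag{6b}$$

The scale $H$ passes both. Set also $x_{n0}=H$.

Test (6a) says that the relaxation already pays for this user's overflow. Test (6b) says that it tolerates enough blocking below position $m+1$ to absorb the overflow anyway.

If both tests fail at $x$, constraint (3c) for position $m+1$ gives $g_n(x)\ge\frac12B_{m+1}(x)-\frac14B_{m+1}(x)$. For position $1$, it gives $g_n(x)\ge B_1(x)$ directly. Hence

$$B_m(x)\le4g_n(x)\qquad\text{for }1\le m\le b_n,\quad x_{nm}\le x<x_{n,m-1}.\tag{7}$$

We also record that $x_{nm}\ge x_n\ge\max\{a_n,c_{b_n}\}$.

Finally, put $K=2048$ and

$$\theta_{nm}=K\,2^{\,b_n-m}\,x_{nm}\qquad(1\le m\le b_n).$$

By Lemma 1 and (5), users with home server $b\ge m$ contribute at most $(144/K)2^{m-b}$ to $\sum_n s_{nm}/\theta_{nm}$. Therefore

$$
\sum_{n:\,b_n>m}\frac{s_{nm}}{\theta_{nm}}\le\frac{144}K,\qquad
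\sum_{n:\,b_n\ge m}\frac{s_{nm}}{\theta_{nm}}\le\gamma:=\frac{288}K=\frac9{64}.\tag{8}
$$

### B. The Policy and Its AoI

The policy uses *dummy tasks*. A dummy task of user $n$ keeps server $m$ idle for a simulated duration distributed as $S_{nm}$, without involving the user.

A server is *occupied* at slot $t$ if it holds an unfinished real or dummy task started before $t$. Otherwise it is *free*. Define the events

- $O_m(t)$: server $m$ is occupied at $t$;
- $Q_m(x,t)$: server $m$ is occupied at $t$ by a task of a user $k$ with $a_k>x$.

**Algorithm 1 (Cascade policy).** In each slot $t$:

1. User $n$ is *admissible* at server $m$ if $m=b_n$, or if $m<b_n$ and $Q_{m+1}(x_{nm},t)$ holds.
2. Each free server $m$ independently draws at most one user. It draws each admissible user $n$ with probability $1/\theta_{nm}$.
3. A drawn user with no real task in progress starts one on the lowest-numbered server that drew it. Every other draw starts a dummy task of the drawn user.

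The probabilities in Step 2 sum to at most $\gamma$ by (8). Because of the dummy tasks, the occupancy process of a server is unaffected by lower-numbered servers.

**Lemma 3 (Decay of blocking).** *Let $m\le b\le M$, let $x\ge c_m$ be a scale, and let $t_m,\dots,t_b$ be arbitrary slots. Then*

$$
\mathbb P\Big(Q_m(x,t_m)\cap\bigcap_{i=m+1}^bO_i(t_i)\Big)\le4^{-(b-m+1)}B_m(x).
$$

The proof is in Appendix C.

Each step down the cascade adds a factor of two to a user's sampling period, which keeps every server lightly loaded. Lemma 3 supplies a factor of $1/4$ in probability per step. The resulting costs form a convergent geometric series, so the ratio does not depend on $M$.

**Proposition 2 (Upper bound).** *Under Assumption 1, the cascade policy built from any feasible pair satisfies $\bar\Delta_n\le40000\,G_n$ for every user $n$.*

The proof is in Appendix D.

### C. Main Theorem

**Theorem 1.** *Consider the non-preemptive model under Assumption 1, with rational input data.*

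1. *For any positive weights, one can compute in polynomial time a cascade policy $\pi$ with*
$$J(\pi)\le10^6\,J^*.$$
2. *For any targets $A_1,\dots,A_N$, one can in polynomial time either certify that no policy has $\bar\Delta_n\le A_n$ for all $n$, or compute a cascade policy with $\bar\Delta_n\le10^6A_n$ for all $n$.*

*The running time is polynomial in the binary length of the input. The computation uses only the means of the computing times. Running the policy requires sampling the dummy durations.*

*Proof.* For Part 2, take $H\ge34\max_nA_n$ and add the constraints $G_n\le17A_n$ to (3). If this linear program is infeasible, Proposition 1 shows that the targets are not achievable. Otherwise apply Proposition 2 and note that $17\cdot40000<10^6$.

For Part 1, let $z=\sum_ns_{n1}$. Summing the NBUE inequality $\mathbb E(S-u)^+\le s\,\mathbb P(S>u)$ over $u\ge0$ gives $\mathbb ES^2\le2s^2$. A round-robin cycle on server $1$ thus has mean $z$ and second moment at most $2z^2$. By (1), round robin gives each user an average age of at most $2z$.

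It suffices to compare with policies having $J\le2z\sum_nw_n$. These satisfy the hypothesis of Proposition 1 once $H\ge68z\sum_nw_n/\min_nw_n$. Minimizing $\sum_nw_nG_n$ over (3) therefore gives a value of at most $17J^*$. Apply Proposition 2 to a minimizer.

In both parts, $\log H$ can be taken polynomial in the input length, and (3) has $O(NM\log H)$ variables and constraints. ∎

The value of the linear program in Part 1 lies between $J^*/40000$ and $17J^*$, which answers Question 1. Part 2 shows that observing ages improves the achievable AoI vectors by at most a constant factor.

### D. Pair-Dependent Completion Probabilities

**Theorem 2.** *Suppose that $S_{nm}$ is $\tau_n$ plus a geometric time with an arbitrary parameter $p_{nm}\in(0,1]$. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $J^*$ within a factor $M^{1-\varepsilon}$, even with equal weights.*

The proof is in Appendix E. These laws are still NBUE, so additivity cannot simply be dropped from our approximation of $J^*$.

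## VI. Case Study

Take two identical servers and three users with deterministic lengths $(s_1,s_2,s_3)=(1,L,L^2)$ and weights $w_n=1/s_n$. Let $L$ be a large fourth power.

*The time-average relaxation has value at most $6$.* Start user $n$ every $2s_n$ slots, alternating between the servers. Each server has average load $3/4$, and user $n$ has average age below $2s_n$.

*A fixed assignment costs at least $\sqrt L$.* Some two users $i<k$ share a server. If user $k$ starts at rate $\rho$, then (2) gives a cost of at least

$$\frac{w_k}{2\rho}+\frac{w_i\rho s_k^2}2\ge s_k\sqrt{w_iw_k}\ge\sqrt L.$$

*The optimum is $\Theta(L^{1/4})$.* Consider one task of user $3$, and suppose that $j$ tasks of user $2$ lie entirely within it. Each of them blocks user $1$ for $L$ slots. The starts of user $2$ cut the period into at most $j+2$ pieces. The weighted age accumulated by users $1$ and $2$ during the task is therefore at least

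$$\frac{jL^2}2+\frac{L^3}{2(j+2)}\ge L^2(\sqrt L-1).$$

If user $3$ is in service for a fraction $f$ of the time, its own cost is at least $1/(2f)$. The total cost is then at least $f(\sqrt L-1)+1/(2f)=\Omega(L^{1/4})$.

For a matching schedule, let server $2$ alternate one task of user $3$ with $L^{5/4}$ tasks of user $2$. Server $1$ serves user $1$, except that it starts a task of user $2$ every $L^{3/2}$ slots while user $3$ is in service. Each user then costs $O(L^{1/4})$.

This schedule has the structure of a cascade. User $2$ overflows at a reduced rate exactly when its home server holds a much longer task.

## VII. Conclusion

Under Assumption 1, the non-preemptive AoI of any finite MEC system can be optimized within an absolute constant in polynomial time. One family of linear inequalities captures blocking, and one observed neighbor per server is enough to control it. With arbitrary user–server probabilities, the problem is hard to approximate.

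The constant $10^6$ shows that no dependence on the instance is necessary, but it is not a useful numerical prediction. We leave open a small constant, an approximation scheme, multiplicative means $\tau_n\sigma_m$, and computing times that are not NBUE.

## Appendix A: Proof of Proposition 1

**Blocks.** For $x\in\mathcal X$, an *$x$-window* is a set of slots $[ix,(i+1)x)$ with $i$ a nonnegative integer. Any two windows are nested or disjoint.

A task of user $n$ on server $m$ has *size* $d=d_{nm}$. Call it *full* if its duration is at least $2d-1$. By Lemma 1, this happens with probability at least $1/2$.

The *block* of a full task is the first $d$-window that begins at or after its start. The block lies within the slots occupied by the task. Overlapping blocks therefore come from different servers.

**Ranks.** Let $M(x)=|\{m:c_m\le x\}|$, and let $k(W)$ be the number of blocks equal to the window $W$. Set $f(W)=M$ for every $H$-window. If $W'$ is a half of $W$, set

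$$f(W')=\min\{M(|W'|),\ f(W)-k(W)\}.$$

Give the blocks equal to $W$ the *ranks* $f(W),f(W)-1,\dots,f(W)-k(W)+1$, in order of user number.

These ranks are positive. Indeed, unrolling the recursion gives

$$
f(W)-k(W)=\min_{U\supseteq W}\Big(M(|U|)-\sum_{W\subseteq W''\subseteq U}k(W'')\Big),
$$

where $U$ and $W''$ range over windows. The blocks counted in the sum all contain $W$, so they use distinct servers. Each of these servers has $c_m\le|U|$. Every term in the minimum is therefore nonnegative.

The ranks have three properties.

- **(R1)** Blocks of equal rank are disjoint, and a block strictly inside another has smaller rank.
- **(R2)** A block of user $n$ with rank $m$ and length $x$ has $d_{nm}\le x$, because $a_n\le x$ and $m\le M(x)$.
- **(R3)** The rank of a block is determined by the blocks that contain it, including those equal to it.

**Variables.** For $x\ge2$, call an $x$-window *fresh* for user $n$ if that user starts a task of size at most $x/2$ in its first half. All other windows, including all $1$-windows, are *stale*.

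Let $T$ be a multiple of $H$. Define $\lambda_{nm}$ as $1/T$ times the expected number of rank-$m$ blocks of user $n$ in $[0,T)$. Define $g_n(x)$ as the expected fraction of $x$-windows in $[0,T)$ that are stale for $n$. Then $g_n(1)=1$, and (3a) follows from (R1) and (R2).

**Constraints (3b) and (3c).** Fix a user $n$ and an $x$-window $W$. Let $E$ be an event determined by the tasks of size greater than $x$ that start no later than the first slot of $W$, together with their durations.

Suppose $W$ is fresh, and consider the first task that makes it so. Given its server, its duration is independent of the earlier history. It is also independent of the durations of all other tasks started up to and including that slot. If the task is full, its block lies inside $W$. Hence

$$
\mathbb P(E,\ W\text{ contains a block of }n)\ge\tfrac12\big(\mathbb P(E)-\mathbb P(W\text{ is stale})\big).\tag{9}
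$$

Take $E$ to be the sure event and sum over the $T/x$ windows. By (R2), this gives (3b).

Next, let $E$ be the event that $W$ lies in a rank-$m$ block of some user $k$ with $a_k>x$. By (R3), this event has the required form. By (R1), the expected number of such windows is at least

$$\frac Tx\sum_{k:\,a_k>x}a_k\lambda_{km}=\frac Tx\big(B_m(x)-B_{m-1}(x)\big).$$

Every block inside such a window has rank below $m$. Summing (9) therefore gives (3c).

**Objective.** Let $\Phi_n=\sum_{t=1}^T\mathbb E\Delta_n(t)$. The quantity $TG_n$ is the expected sum of $x^2$ over all stale windows, where $x$ is the length of the window. There are three kinds of stale window.

1. *Windows of length $1$.* They contribute $T\le\Phi_n$.

2. *Windows with no start in the first half.* A gap of length $Y$ contains at most $Y/x+1/2$ first halves of $x$-windows, and none if $x>2Y$. It contributes at most
$$\sum_{x\le2Y}\Big(Yx+\frac{x^2}2\Big)\le\frac{20}3Y^2.$$
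By (2), the expected total is at most $\frac{40}3\Phi_n$.

3. *Windows containing the start of a task of size $d\ge x\ge2$.* Such a task contributes at most $\frac43d^2$. With probability at least $1/2$ it is full. It then begins a gap of length at least $2d-1\ge\frac32d$, unless it starts in the last $2H$ slots. By (2), the expected total is at most $\frac{64}{27}\Phi_n+O(1)$, where the last term is independent of $T$.

Thus $G_n\le17\Phi_n/T+O(1/T)$.

All variables lie in $[0,1]$. Let $T\to\infty$ along a subsequence on which they converge. The limit satisfies (3a)–(3c) and both claimed bounds. Finally, $Hg_n(H)\le G_n\le H/2$, which completes (3d). ∎

## Appendix B: Proof of Lemma 2

We use the following rounding theorem [17], [18]. Let $q_{nm}\ge0$, and let $z_{nm}\ge0$ satisfy $\sum_mz_{nm}=1$ for every $n$. Then one can find in polynomial time an assignment $n\mapsto b_n$ with $z_{n,b_n}>0$ and

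$$\sum_{n:\,b_n=m}q_{nm}\le\sum_nq_{nm}z_{nm}+\max_{n:\,z_{nm}>0}q_{nm}\qquad\text{for all }m.$$

By (3b), the servers with $d_{nm}\le x_n$ carry total rate at least $1/(4x_n)$. The servers with $\Lambda_{nm}<1/(8x_n)$ form an initial segment, whose total rate is below $1/(8x_n)$. Hence the set

$$E_n=\{m:\ d_{nm}\le x_n,\ \Lambda_{nm}\ge1/(8x_n)\}$$

carries rate at least $1/(8x_n)$.

Let $z_{nm}$ be proportional to $\lambda_{nm}$ on $E_n$ and zero elsewhere. Then $z_{nm}\le8x_n\lambda_{nm}$. Take $q_{nm}=d_{nm}/x_n$. By (3a), each fractional load is at most $8$, and $q_{nm}\le1$ on the support of $z$. The rounding theorem gives (5). ∎

## Appendix C: Proof of Lemma 3

Real and dummy durations have the same law. We may therefore give each server its own independent source of randomness for its draws and durations. The trajectory of server $m$ is then a function of that source and the trajectory of server $m+1$.

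Let $\mathcal H_m$ be the $\sigma$-field generated by the sources of servers $m+1,\dots,M$. Let $D_{km}(t)\in\mathcal H_m$ be the event that user $k$ is admissible at server $m$ in slot $t$. For $b_k\ge m$, summing over the start slot gives

$$
\mathbb P(\text{a task of }k\text{ occupies }m\text{ at }t\mid\mathcal H_m)
\le\frac1{\theta_{km}}\sum_{u=1}^t\mathbf 1_{D_{km}(t-u)}\,\mathbb P(S_{km}>u).\tag{10}
$$

Since $\sum_{u\ge1}\mathbb P(S_{km}>u)\le s_{km}$, (8) implies

$$\mathbb P(O_m(t)\mid\mathcal H_m)\le\gamma\le\tfrac14.\tag{11}$$

We use downward induction on $m$, proving the claim simultaneously for all $b$, $x$ and choices of slots.

Let $O=\bigcap_{i=m+1}^bO_i(t_i)$, which belongs to $\mathcal H_m$. By (10), the probability in the lemma is at most

$$
\sum_{k:\,a_k>x,\ b_k\ge m}\frac{s_{km}}{\theta_{km}}\,\sup_t\mathbb P\big(O\cap D_{km}(t)\big).\tag{12}
$$

Every user in this sum has $a_k>x\ge c_m$, so $s_{km}\le16a_k$.

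*Home users ($b_k=m$).* Repeated use of (11) gives $\mathbb P(O)\le4^{-(b-m)}$. By (5),

$$\frac{s_{km}}{\theta_{km}}\le\frac{16a_k}{Kx_k}\le\frac{128}K\,a_k\Lambda_{km}.$$

These are the only terms when $m=M$.

*Overflow users ($b_k>m$).* Here $D_{km}(t)=Q_{m+1}(x_{km},t)$ and $x_{km}\ge c_{m+1}$. Discard the event $O_{m+1}(t_{m+1})$, if present, and apply the induction hypothesis at server $m+1$. This gives

$$\mathbb P\big(O\cap D_{km}(t)\big)\le4^{-(b-m)}B_{m+1}(x_{km}).$$

For $b=m$, this bound follows from the hypothesis with upper index $m+1$.

If $x_{km}$ passed test (6a), then $\theta_{km}\ge2Kx_{km}$ gives

$$\frac{s_{km}}{\theta_{km}}B_{m+1}(x_{km})\le\frac{64}K\,a_k\Lambda_{km}.$$

Otherwise it passed test (6b). Since $x_{km}\ge a_k>x$,

$$B_{m+1}(x_{km})\le2B_m(x_{km})\le2B_m(x).$$

By (8), the ratios $s_{km}/\theta_{km}$ of the users of this last kind sum to at most $144/K$.

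Each user belongs to exactly one of the three groups. The sum (12) is therefore at most

$$4^{-(b-m)}\Big(\frac{128}K+\frac{288}K\Big)B_m(x)\le4^{-(b-m+1)}B_m(x).\qquad∎$$

## Appendix D: Proof of Proposition 2

Fix user $n$ and abbreviate $b=b_n$, $y_m=x_{nm}$, $\theta_m=\theta_{nm}$, $g=g_n$ and $G=G_n$. Every task of this user has mean duration at most $\bar s:=s_{nb}$. By Lemma 1, (4) and (5), $\bar s\le64G$.

Let $\mathcal F_t$ be the history before the draws of slot $t$. It does not reveal the remaining durations of unfinished tasks, real or dummy. Let $R_m(t)$ be the conditional expected remaining duration on server $m$, with $R_m(t)=0$ if the server is free. Define the potential

$$V(t)=\min_{m\le b}\big(\theta_m+R_m(t)\big).$$

**Step 1: The potential bounds the wait.** If server $m$ is occupied, then $\mathbb E[R_m(t+1)\mid\mathcal F_t]=R_m(t)-1$. If it is free, this expectation is at most $\gamma$ by (8). Following a server that attains the minimum in $V(t)$, we obtain

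$$\mathbb E[V(t+1)\mid\mathcal F_t]\le V(t)+\gamma.\tag{13}$$

We claim also that

$$\mathbb E\big[V(t+1)\mathbf 1\{n\text{ is not drawn in slot }t\}\mid\mathcal F_t\big]\le V(t)-1+\gamma.\tag{14}$$

This is immediate if the minimizing server $m$ is occupied. Suppose it is free. We first check that $n$ is admissible there, which is automatic for $m=b$.

For $m<b$, minimality and $\theta_m\ge2\theta_{m+1}$ give

$$R_{m+1}(t)\ge\theta_m-\theta_{m+1}\ge\theta_m/2>16y_m.$$

By NBUE and Lemma 1, the user $k$ whose task occupies server $m+1$ has $d_{k,m+1}>y_m\ge c_{m+1}$. Thus $a_k>y_m$, and $n$ is admissible.

Server $m$ therefore draws $n$ with probability $1/\theta_m$. The left side of (14) is at most $\theta_m(1-1/\theta_m)+\gamma$, which proves the claim.

Let $U(t)$ be $V(t)$ plus the conditional expected remaining duration of the user's real task, if it has one. While that task runs, its remaining duration has drift $-1$ and (13) applies. When the user has no real task, any draw starts one and (14) applies. In both cases,

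$$
\mathbb E\big[U(t+1)\mathbf 1\{n\text{ starts no real task in slot }t\}\mid\mathcal F_t\big]\le U(t)-(1-\gamma).
$$

Let $F(t)$ be the time from $t$ to the first real start at or after $t$. Iterating the last inequality and using $0\le U\le V+\bar s$ gives

$$\mathbb EF(t)\le\frac{\mathbb EV(t)+\bar s}{1-\gamma}.\tag{15}$$

**Step 2: The potential has mean $O(G)$.** Let $\mu$ be the largest $m\le b$ for which $Q_m(y_{m-1},t)$ fails. It exists because $y_0=H$.

If a task of user $k$ occupies server $\mu$, then $a_k\le y_{\mu-1}$. Moreover, $R_\mu(t)\le16\max\{a_k,y_\mu\}$. Since all these quantities are powers of two,

$$
V(t)\le\theta_\mu+16y_\mu+16\sum_{y_\mu\le x<y_{\mu-1}}x\,\mathbf 1_{Q_\mu(x,t)}.\tag{16}
$$

The ranges $[y_m,y_{m-1})$ are disjoint. On the $m$-th range, Lemma 3 and (7) give $\mathbb P(Q_m(x,t))\le B_m(x)/4\le g(x)$. The last term of (16) therefore has mean at most $16G$.

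For the other terms, we show that

$$y_m\,\mathbb P(\mu=m)\le8G\cdot4^{-(b-m)}.\tag{17}$$

On $\{\mu=m\}$, the event $Q_i(y_{i-1},t)$ holds for every $i$ with $m<i\le b$. If $y_m=y_b$, then (17) follows from (11) and (4).

Otherwise, let $i>m$ be the least index with $y_i<y_m$, and put $x=y_m/2$. Then $y_i\le x<y_{i-1}$, so $Q_i(x,t)$ holds on $\{\mu=m\}$. Apply (11) to servers $m+1,\dots,i-1$, and then Lemma 3 to servers $i,\dots,b$. With (7), this gives

$$\mathbb P(\mu=m)\le4^{-(i-m-1)}\,4^{-(b-i+1)}B_i(x)\le4^{-(b-m)}\cdot4g(x).$$

Since $4y_mg(x)=8xg(x)\le8G$, (17) follows.

Combining (16) and (17),

$$\mathbb EV(t)\le8G\sum_{j\ge0}(K2^j+16)\,4^{-j}+16G\le33000\,G\qquad\text{for all }t.\tag{18}$$

**Step 3: From waiting time to age.** Comparing backward and forward distances within each gap gives

$$\sum_{t<T}\big(t-\ell(t)\big)\le\sum_{t<T}F(t).$$

Each duration $S_i$ has conditional mean at most $\bar s$ when its task starts. The last term of (1), summed over $t<T$, thus has expectation at most $\bar sT$. By (15) and (18),

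$$\bar\Delta_n\le\frac{64}{55}(33000+64)\,G+64\,G\le40000\,G.\qquad∎$$

## Appendix E: Proof of Theorem 2

Zuckerman [19] proves that, for every $\varepsilon>0$, approximating the clique number of an $M$-vertex graph within $M^{1-\varepsilon}$ is NP-hard. By complementation, the same holds for the independence number $\alpha$.

Given a graph with $M$ vertices, put $h=20M^3$ and $L=h^2M^2$. Create one server for each vertex and the following users, all of weight $1$.

- There are $M$ *long users*, with $\tau=L-1$ and $p=1$ on every server.
- Each edge has $h$ *short users*, with $\tau=0$. They have $p=1$ on the two endpoints of the edge and $p=1/L$ on every other server.

The instance has polynomial size. The theorem follows once we show that

$$\frac{M^2L}{8\alpha}\le J^*\le\frac{4M^2L}{\alpha}.\tag{19}$$

**Upper bound.** Spread the long users evenly over the servers of a maximum independent set and serve them in round robin. Each has age at most $(\lceil M/\alpha\rceil+1)L\le3ML/\alpha$.

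Assign each short user to an endpoint outside that set, again with round robin. There are at most $hM^2/2$ short users, each with age at most $hM$. Their total age is at most $ML/2\le M^2L/\alpha$.

**Lower bound.** Consider a policy with $J\le4M^2L/\alpha$, and let $\Phi=\sum_{t=1}^T\sum_n\mathbb E\Delta_n(t)$. Call a slot *congested* if more than $\alpha$ long tasks are in the second half of their execution.

In a congested slot, two of these tasks run on adjacent vertices and have held both servers for the preceding $L/2$ slots. Each of the $h$ short users of that edge therefore satisfies one of two conditions.

1. *Its age is at least $L/2$.* The expected number of such user–slot pairs is at most $2\Phi/L$.
2. *It started a task with $p=1/L$ during those $L/2$ slots.* Such a task lasts at least $L$ slots with probability $(1-1/L)^{L-1}\ge1/3$. By (2), the expected number of these tasks is at most $6\Phi/L^2+O(1)$. Each accounts for at most $L/2$ pairs.

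The expected fraction of congested slots is thus at most $5\Phi/(hLT)+o(1)\le1/M+o(1)$.

It follows that the mean number of long tasks in their second half is at most $\alpha+1+o(1)\le2\alpha+o(1)$. Each long task spends $L/2$ slots there, so long tasks start at total rate at most $4\alpha/L+o(1)$.

The gaps of the long users have total length $MT$, and their expected number is at most $(4\alpha/L+o(1))T$. Inequality (2), the Cauchy–Schwarz inequality and Jensen's inequality now give $J\ge M^2L/(8\alpha)$. This proves (19). ∎
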